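\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\poll}{\mathrm{poll}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Near Optimal Delay with Few Feedback Messages under Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much feedback is needed to minimize the average service delay of a rateless link under an average power constraint. The channel is i.i.d.\ with a known distribution, the source has $J$ power levels, and acknowledgments are free. If the receiver chooses when to speak, then $s$ messages per packet bring the delay within a factor $1+50/(s+1)$ of the full feedback optimum, for every such channel, all packet lengths and every $J$. An online algorithm approaches this bound, and the order $1/s$ is optimal in the worst case for $J\geq3$. If instead the source must poll the receiver, the worst case relative loss is of order $J/s$ for $J\geq2$ and $s\geq16J^3$. With $J$ unrestricted, a relative loss of $\epsilon$ thus takes $\Theta(1/\epsilon)$ reports but $\Omega(\epsilon^{-3/2})$ polls in the worst case.
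\end{abstract}

\section{Introduction}
Consider a source that sends packets one at a time over a fading channel with a rateless code. In each slot it picks a power level without seeing the channel, and the receiver decodes once it has collected enough mutual information. Wei and Neely \cite{WN} minimize the average service delay of this system under an average power constraint. They combine Lyapunov optimization over renewal frames \cite{Neely} with a dynamic program whose state is the amount of information still missing. To keep this state known at the source, the receiver reports the channel gain after every slot.

Our goal is to determine how many of these reports are needed. There are two difficulties: (i) The best power level can change with every unit of missing information, so a rough estimate of the state does not identify it. (ii) One slot can deliver a large part of a packet, so the accumulated information need not concentrate, even when the packet takes many slots. The answer turns out to depend on which end of the link decides when feedback is sent.

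Prior work on hybrid ARQ studies power adaptation \cite{Jabi} and feedback with a bounded number of bits in each slot \cite{Tuninetti}\cite{TP}. We bound the number of messages in a whole packet. Works \cite{AAK} and \cite{GGN} treat stochastic submodular cover with few adaptive rounds, and \cite{BT} treats stochastic knapsack with few adaptive queries. For general instances of those problems, the guarantees do not tend to one as the number of rounds grows. Event triggered and periodic sampling are compared for scalar control systems in \cite{AB}.

The single packet problem of \cite{WN} is the renewal decision problem of \cite{DLR}, also called stochastic unbounded min-knapsack. The closest earlier result is due to Jiang and Zhao \cite[Theorem 2]{JZ}. As a step toward an approximation scheme, they show that items of each type can be used in batches at a small loss. In our terms, their argument gives relative loss $\epsilon$ with $\mathcal{O}(J/\epsilon)$ polls, where $J$ is the number of power levels.

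This paper makes three contributions. First, we remove the dependence on $J$ when the receiver initiates feedback: $\mathcal{O}(1/\epsilon)$ messages of $\mathcal{O}(\log(1/\epsilon))$ bits each suffice in every frame (Theorem \ref{thm:upper}). Second, we show that $\Omega(1/\epsilon)$ messages of any length are necessary in the worst case, already for three levels, three channel states and the rounded Shannon formula (Theorem \ref{thm:lower}). Third, we show that under polling the factor $J$ cannot be removed once $\epsilon$ is below a constant times $J^{-2}$ (Theorem \ref{thm:poll}). This last bound uses a general monotone rate function. In both lower bounds, the link depends on the message budget.

The main step is to average the occupation measure of an optimal policy over a window of translations, and then to realize the averaged measure by a policy that seldom changes its level. Realizing an occupation measure by a different policy goes back to \cite{DS}. Coupling consecutive random choices so that they usually agree is a device from online learning \cite{KV}\cite{GVW}.

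\section{Problem Formulation}
We use the model of \cite{WN}. The power levels are $0<P_1<\cdots<P_J$, and the power budget is $\beta>P_1$. The gains $\alpha(t)$ are i.i.d.\ on a finite set $\mathcal{A}$. A slot with power $P(t)$ delivers $K(\alpha(t),P(t))$ units of information, where $K$ takes positive integer values and is nondecreasing in each argument. Write $X_j=K(\alpha,P_j)$ for a generic gain $\alpha$. The packet lengths $L[f]$ are i.i.d.\ positive integers, bounded by $L_{\max}$ and independent of the gains. Frame $f$ consists of the $T[f]$ slots used to deliver at least $L[f]$ units for packet $f$. Let
\[Z[f]=\sum_{t\text{ in frame }f}(P(t)-\beta).\]

\begin{assumption}
Both ends know the distribution of the gain, and learn $L[f]$ when frame $f$ begins. After each slot the receiver knows the gain and the level used. It announces the end of a frame by a free acknowledgment. Feedback is instantaneous and error free.
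\end{assumption}

Let $N[f]$ be the number of other feedback messages in frame $f$. We distinguish two kinds of schemes:
\begin{itemize}
\item \emph{Reporting:} After each slot that does not end the frame, the receiver either stays silent or sends a message.
\item \emph{Polling:} The receiver sends a message only when the source asks for one. Requests are not counted.
\end{itemize}
In both cases, the source learns about the gains of the current frame only from the messages and their timing, and from the acknowledgment. Messages may have any length. The two ends may share a random seed and the full history of earlier frames. Our lower bounds allow these resources, and our algorithms need only a number $Q[f]$ that each end can compute.

Taking averages in expectation, the problem with an integer budget $s\geq1$ is:
\begin{align}
\min~~&\overline{T}\triangleq\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}\expect{T[f]}\nonumber\\
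\textrm{s.t.}~~&\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}\expect{Z[f]}\leq0,\label{eq:power}\\
&\limsup_{F\to\infty}\frac1F\sum_{f=0}^{F-1}\expect{N[f]}\leq s.\label{eq:budget}
\end{align}
Let $\theta_{\rep}(s)$ and $\theta_{\poll}(s)$ be the infimum over each kind of scheme. Let $\theta^*$ be the infimum without \eqref{eq:budget}, which is the full feedback optimum. Define
\[G_{\rep}(s,J)=\sup\left(\frac{\theta_{\rep}(s)}{\theta^*}-1\right),\]
where the supremum is over all links with at most $J$ levels. Define $G_{\poll}(s,J)$ in the same way.

\section{An Online Algorithm}
\subsection{Proposed algorithm}\label{sec:alg}
We keep the virtual queue of \cite{WN} and change what happens inside a frame. Fix $V>0$ and set $Q[0]=0$. In frame $f$:
\begin{itemize}
\item If $Q[f]\geq V/(\beta-P_1)$, use $P_1$ throughout, with no messages.
\item Otherwise, give a slot at level $j$ the positive cost $c_j=V+Q[f](P_j-\beta)$. Use a policy of least expected cost among those that change level at most $s$ times. Both ends compute the first level, and the receiver announces each change.
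\item Set $Q[f+1]=\max\{Q[f]+Z[f],0\}$.
\end{itemize}

\subsection{Solving the frame problem via dynamic program}
Call the amount of missing information the \emph{residual}. Let $m_u[k]$ be the least expected cost from residual $k$ with at most $u$ changes, and let $w_u[k,j]$ be the same quantity when the first level must be $j$. Both vanish for $k\leq0$. With $m_{-1}\equiv\infty$, conditioning on the first slot gives, for $k\geq1$,
\begin{align*}
w_u[k,j]&=c_j+\expect{\min\{w_u[k-X_j,j],\,m_{u-1}[k-X_j]\}},\\
m_u[k]&=\min_jw_u[k,j].
\end{align*}
This yields a deterministic policy, optimal also among randomized ones, in $\mathcal{O}(sJ|\mathcal{A}|L[f])$ arithmetic operations. The distribution of the packet lengths is not used.

\section{Performance Analysis}
We first compare $m_s$ with the full feedback optimum for one packet and arbitrary positive costs $c_j$. We then pass to time averages by a drift argument.

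\subsection{The single packet problem}
With full feedback, the least expected cost satisfies $m[k]=0$ for $k\leq0$ and
\[m[k]=\min_j\left\{c_j+\expect{m[k-X_j]}\right\},\quad k\geq1.\]
The function $m$ is nondecreasing, since a policy for a longer packet also serves a shorter one. It is subadditive, since two policies can be run in succession. For $k\geq1$, define the \emph{regret}
\[r_j(k)=c_j+\expect{m[k-X_j]}-m[k]\geq0.\]
Consider any policy for a packet of length $L$. Let $C$ be its total cost, and let $j_t$ and $k_t$ be its level and residual at the start of slot $t$. Telescoping gives
\begin{equation}\label{eq:regret}
\expect{C}=m[L]+\mathbb{E}\Big[\sum_tr_{j_t}(k_t)\Big].
\end{equation}
The following estimate is essentially \cite[Lemma 1]{JZ}.

\begin{lemma}\label{lem:wald}
For an integer $d\geq1$, let $\rho(d)=\min_jc_j/\expect{\min\{1,X_j/d\}}$. Then
\[\rho(d)\leq m[d]\leq m_0[d]\leq2\rho(d).\]
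\end{lemma}
\begin{IEEEproof}
Under any policy for length $d$, the sum of $\min\{1,X/d\}$ over the delivered amounts $X$ lies in $[1,2]$. The cost of each slot is at least $\rho(d)$ times the conditional mean of its term in this sum. Equality holds for the level that attains $\rho(d)$. Take expectations, first for an optimal policy and then for that constant level.
\end{IEEEproof}

\subsection{Few changes on average via smoothing}
\begin{lemma}\label{lem:smooth}
For every $L\geq1$ and $0<\epsilon<1$, there is a randomized policy with expected cost at most $(1+\epsilon)m[L]$ whose expected number of level changes is at most $2(1+\epsilon)/\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $d$ be the least positive integer with $m[d]>\epsilon m[L]$, and put $L'=L+d-1$. By subadditivity,
\begin{equation}\label{eq:longer}
m[L']\leq m[L]+m[d-1]\leq(1+\epsilon)m[L].
\end{equation}
Fix an optimal policy for length $L'$. For $k\geq1$, let $\mu_j(k)$ be the probability that it visits residual $k$ and uses level $j$ there. No residual is visited twice. Hence $U_j=\sum_k\mu_j(k)$ satisfies $\sum_jc_jU_j=m[L']$, and
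\begin{equation}\label{eq:flow}
\sum_j\mu_j(k)=1_{\{k=L'\}}+\sum_j\expect{\mu_j(k+X_j)}.
\end{equation}
For $y\geq1$, define
\[\nu_j(y)=\frac1d\sum_{u=0}^{d-1}\mu_j(y+u),\qquad A_j(y)=\expect{\nu_j(y+X_j)}.\]
Let $\sigma$ be the uniform distribution on $\{L,\ldots,L'\}$. Averaging \eqref{eq:flow} over $k=y,\ldots,y+d-1$ and rearranging gives
\begin{equation}\label{eq:balance}
\sigma(y)+\sum_j(A_j(y)-\nu_j(y))^+=\sum_j(\nu_j(y)-A_j(y))^+.
\end{equation}

The new policy keeps a nominal residual $y$. It draws the initial value from $\sigma$ and subtracts the information delivered in each slot. On reaching $y\geq1$ by a slot at level $j$, it keeps that level with probability $\min\{1,\nu_j(y)/A_j(y)\}$. Otherwise, and also in the first slot, it draws level $i$ with probability proportional to $(\nu_i(y)-A_i(y))^+$. The nominal residual is never below the true one. We may therefore bound the cost and the number of changes by running the policy until $y\leq0$.

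We claim that level $j$ is used at $y$ with probability exactly $\nu_j(y)$. This is clear for $y>L'$. Suppose it holds for all values above $y$. Then $y$ is reached by a slot at level $j$ with probability $A_j(y)$, and a part $\min\{A_j(y),\nu_j(y)\}$ of this probability keeps the level. The probability of a draw at $y$ is the left side of \eqref{eq:balance}. So the draw is well defined whenever it is needed, and it adds $(\nu_j(y)-A_j(y))^+$ to level $j$. The two parts sum to $\nu_j(y)$, which proves the claim.

The expected cost is thus at most $\sum_jc_j\sum_y\nu_j(y)\leq m[L']$, and \eqref{eq:longer} gives the first assertion.

To count changes, fix an integer $x\geq1$. The window defining $\nu_j(y+x)$ has $\min\{x,d\}$ terms outside the window defining $\nu_j(y)$. Summing these terms over $y$ gives
\[\sum_{y\geq1}(\nu_j(y+x)-\nu_j(y))^+\leq U_j\min\{1,x/d\}.\]
By Jensen's inequality and Lemma \ref{lem:wald}, the expected number of changes is at most
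\begin{align*}
\sum_{j,y}(A_j(y)-\nu_j(y))^+&\leq\sum_jU_j\expect{\min\{1,X_j/d\}}\\
&\leq\frac{m[L']}{\rho(d)}\leq\frac{2m[L']}{m[d]}\leq\frac{2(1+\epsilon)}{\epsilon}.
\end{align*}
\end{IEEEproof}

\subsection{Few changes on every sample path}
We now stop the policy when it has made too many changes, and recurse. A single cutoff of a similar kind is used in \cite{BT}.

\begin{lemma}\label{lem:cap}
For all $s\geq0$ and $L\geq1$,
\[m_s[L]\leq\left(1+\frac{50}{s+1}\right)m[L].\]
\end{lemma}
\begin{IEEEproof}
We use induction on $s$. Lemma \ref{lem:wald} gives $m_s\leq m_0\leq2m$, which settles $s\leq49$. For $s\geq50$, put $\epsilon=25/(s+1)<1/2$ and $u=\lceil s/2\rceil$. Follow the policy of Lemma \ref{lem:smooth} until it calls for its $u$-th change. At that point, hand over to the policy attaining $m_{s-u}[k]$, where $k\leq L$ is the true residual. At most $s$ changes occur in total.

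Regrets are nonnegative, so by \eqref{eq:regret} the expected regret before the handover is at most $\epsilon m[L]$. By Markov's inequality, the handover has probability at most
\[\frac{2(1+\epsilon)}{\epsilon u}\leq\frac{6(s+1)}{25s}\leq\frac14.\]
Given a handover at $k$, the induction hypothesis bounds the remaining expected regret by
\[m_{s-u}[k]-m[k]\leq\frac{50\,m[L]}{s-u+1}\leq\frac{100\,m[L]}{s+1}.\]
The total expected regret is at most $(25+25)m[L]/(s+1)$.
\end{IEEEproof}

\subsection{From frame costs to delay}
The next lemma adapts the drift argument of \cite{WN} to approximate frame solutions. Let $B_0=L_{\max}(P_J+\beta)$, so that $|Z[f]|\leq B_0$, and let $C_0=B_0^2/2$.

\begin{lemma}\label{lem:drift}
Suppose the second step in Section \ref{sec:alg} is carried out by any scheme whose expected cost, given $Q[f]$ and $L[f]$, is at most $(1+\epsilon)m[L[f]]$. Then $\sum_{f<F}Z[f]$ is bounded above by a constant for all $F$ and all sample paths, so \eqref{eq:power} holds, and
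\[\overline{T}\leq(1+\epsilon)\theta^*+C_0/V.\]
\end{lemma}
\begin{IEEEproof}
The queue cannot grow from a value at or above $V/(\beta-P_1)$. Hence
\[\sum_{f<F}Z[f]\leq Q[F]\leq\frac{V}{\beta-P_1}+B_0.\]
Fix $0\leq q<V/(\beta-P_1)$, and let $m^q$ be the function $m$ for the costs $V+q(P_j-\beta)$. Every policy satisfies $\expect{VT[f]+qZ[f]}\geq\expect{m^q[L[0]]}$ in every frame. Averaging over frames for policies that meet \eqref{eq:power} gives $\expect{m^q[L[0]]}\leq V\theta^*$. Since $L[f]$ is independent of $Q[f]$, the algorithm satisfies
\[\expect{VT[f]+Q[f]Z[f]\mid Q[f]}\leq(1+\epsilon)V\theta^*.\]
This also holds when $Q[f]\geq V/(\beta-P_1)$, because the left side is then nonpositive. Finally,
\[\tfrac12(Q[f+1]^2-Q[f]^2)\leq C_0+Q[f]Z[f].\]
Add $VT[f]$, take expectations, sum over $f<F$ and divide by $VF$.
\end{IEEEproof}

\subsection{Near optimal performance}
\begin{theorem}\label{thm:upper}
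On every link, the algorithm of Section \ref{sec:alg} meets the power constraint, sends at most $s$ messages of $\lceil\log_2J\rceil$ bits in each frame, and has
\[\overline{T}\leq\left(1+\frac{50}{s+1}\right)\theta^*+\frac{C_0}{V}.\]
Thus $G_{\rep}(s,J)\leq50/(s+1)$ for all $J$. A variant has the same guarantees with $51$ in place of $50$ and with messages of $\lceil\log_2(2(s+1)^2)\rceil$ bits.
\end{theorem}
\begin{IEEEproof}
The first assertion follows from Lemmas \ref{lem:cap} and \ref{lem:drift}, and letting $V\to\infty$ gives the second.

For the variant, put $L=L[f]$ and $\xi=m[L]/(s+1)^2$. For $1\leq k\leq L$ we have $0<m_u[k]\leq2m[L]$, so the index $\lceil m_u[k]/\xi\rceil$ takes at most $2(s+1)^2$ values. Suppose the policy calls for a change at nominal residual $k$, with $u$ changes left afterwards. The receiver sends this index, and the source knows $u$ by counting messages. Both ends reset the nominal residual to the largest $k'\leq L$ with the same index, and start the policy attaining $m_u[k']$. Since $k'\geq k$, the nominal residual stays at or above the true one. Since $m_u[k']\leq m_u[k]+\xi$, induction on the number of changes left bounds the expected cost by $m_s[L]+s\xi$. As $s\xi\leq m[L]/(s+1)$, the same two lemmas finish the proof.
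\end{IEEEproof}

\section{A Matching Lower Bound}
In both of our lower bounds, all packets have one length $L$ and we take $c_j=P_j$. The cost $C$ of a packet is then its energy. Let $N$ be its number of messages.

\begin{lemma}\label{lem:reduce}
Suppose there are $\eta,g>0$ such that every single packet reporting scheme satisfies
\begin{equation}\label{eq:price}
\expect{C}+\eta(\expect{N}-s)\geq(1+g)m[L].
\end{equation}
Then $\theta_{\rep}(s)\geq(1+g)\theta^*$ for some budget $\beta>P_1$. The same statement holds for polling.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ attain $m[L]$, let $T_\pi$ be its mean duration, and put $\beta=m[L]/T_\pi$. If $\pi$ used only $P_1$, it would need no messages and would violate \eqref{eq:price}. So $\beta>P_1$. Repeating $\pi$ meets \eqref{eq:power}, and hence $\theta^*\leq T_\pi$.

Now take any scheme meeting \eqref{eq:power} and \eqref{eq:budget}. Conditioned on the past, each frame obeys \eqref{eq:price}. Averaging over frames gives $\beta\overline{T}\geq(1+g)m[L]$, that is, $\overline{T}\geq(1+g)T_\pi$.
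\end{IEEEproof}

In the link below, the best level depends on the parity of the residual, and the channel keeps randomizing that parity.

\begin{theorem}\label{thm:lower}
For every $s\geq1$, there is a link with three levels, three channel states and $K(\alpha,P)=\lceil\log_2(1+\alpha P)\rceil$ on which $\theta_{\rep}(s)\geq(1+10^{-6}/s)\theta^*$. Thus, for all $J\geq3$,
\[\frac{10^{-6}}{s}\leq G_{\rep}(s,J)\leq\frac{50}{s+1}.\]
\end{theorem}
\begin{IEEEproof}
Put $\ell=10s$, $n=32\ell$, $p=1/n$, $q=(1-p)/2$, $b=1/16$, $Y=8n$ and $L=Y+2\ell$. The levels are
\[P_1=1-b,\qquad P_2=1-b+p/4,\qquad P_3=1.\]
The gains are $\alpha_1=1/P_2$, $\alpha_2=2$ and $\alpha_3=(2^Y-1)/P_1$, with probabilities $q,q,p$. The values of $K$ are
\[\begin{array}{c|ccc}
&\alpha_1&\alpha_2&\alpha_3\\\hline
P_1&1&2&Y\\
P_2&1&2&Y+1\\
P_3&2&2&Y+1
\end{array}\]
Let $D[k]=m[k]-m[k-1]$. Monotonicity and subadditivity give $0\leq D[k]\leq m[1]\leq1$.

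\emph{Step 1: For $1\leq k\leq n$, $D[k]\geq3/8$ if $k$ is odd and $D[k]\leq1/8$ if $k$ is even.} For $1\leq k\leq Y$, level 2 is worse than level 1, so
\begin{align*}
m[k]=\min\{&1-b+qm[k-1]+qm[k-2],\\
&1+2qm[k-2]\}.
\end{align*}
Level 1 is optimal if $qD[k-1]\leq b$, and level 3 is optimal otherwise. Suppose $0\leq2i<n$ and $D[2i]\leq2b$, as holds for $i=0$. Then level 1 is optimal at $2i+1$. Constant use of $P_3$ shows $m[2i]\leq i$, so
\[D[2i+1]=1-b-pm[2i]-qD[2i]\geq\tfrac12-2b=\tfrac38.\]
Hence level 3 is optimal at $2i+2$, and $D[2i+2]=b+qD[2i]\leq2b$. This completes the induction.

\emph{Step 2: $D[Y+y]\leq0.0825$ for $0\leq y\leq2\ell$.} For $k\geq2$, using at $k$ a level $j$ that is optimal at $k-1$ gives $D[k]\leq\expect{D[k-X_j]}$. For $k\leq Y$ this implies
\[D[k]\leq(1-p)\max\{D[k-1],D[k-2]\},\]
and so $D[k]\leq(1-p)^{(k-1)/2}$. In particular, $D[Y-1]$ and $D[Y]$ are at most $e^{-4}/(1-p)<0.02$. For $k>Y$ it implies $D[k]\leq\max\{D[k-1],D[k-2]\}+p$. Thus $D[Y+y]\leq0.02+py$, and $2\ell p=1/16$.

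\emph{Step 3: Regrets.} Let $k=Y+y$ with $1\leq y\leq2\ell$. From the table and Step 2,
\begin{align*}
r_2(k)-r_1(k)&=p/4-pD[y],\\
r_3(k)-r_2(k)&=b-p/4-qD[k-1]\geq0.02\geq p/8.
\end{align*}
Call a slot at such a residual \emph{wrong} unless it uses $P_2$ with $y$ odd or $P_1$ with $y$ even. By Step 1 and the nonnegativity of regrets, every wrong slot has regret at least $p/8$.

\emph{Step 4: Counting wrong slots.} Take any reporting scheme, and let $W$ be its number of wrong slots. Number the slots from 1 and fix $1\leq t\leq\ell-1$. Condition on the seed and on gains for slots $1,\ldots,t-1$ that do not include $\alpha_3$. If slot $t$ uses $P_3$, it is wrong. Otherwise, the gains $\alpha_1$ and $\alpha_2$ lead to residuals of opposite parity, both above $Y$. If the receiver is silent in both cases, the source picks the same next level in both, and this is wrong in at least one.

So with conditional probability at least $q$, either slot $t$ is wrong, or a message follows it, or slot $t+1$ is wrong. Summing over $t$ gives
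\[2\expect{W}+\expect{N}\geq q(\ell-1)(1-\ell p)\geq4s.\]
Together with \eqref{eq:regret} and Step 3, this yields
\[\expect{C}+\frac{p}{16}(\expect{N}-s)\geq m[L]+\frac{3ps}{16}=m[L]+\frac{3}{5120}.\]
Constant use of $P_3$ brings the residual to at most $Y$ within $\ell$ slots, after which any occurrence of $\alpha_3$ ends the frame. So $m[L]\leq\ell+n=330s$. Lemma \ref{lem:reduce} applies with $g=3/(5120\cdot330s)>10^{-6}/s$.
\end{IEEEproof}

\section{Extension to Polling}
A reporting receiver can end the use of a level in exactly the right slot, while a polling source finds out later. The source can still save the extra slots for a later use of the same level. This is the batching idea of \cite{JZ}, which we prove in the form needed here.

\begin{lemma}\label{lem:batch}
Let a full feedback policy $\pi$ for one packet have cost $C_\pi$ and use $H$ distinct levels. For every $\tau>0$, there is a polling scheme with
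\[\expect{C}\leq\expect{C_\pi}+\tau\expect{H},\qquad N\leq C/\tau.\]
\end{lemma}
\begin{IEEEproof}
The source simulates $\pi$ and keeps a list of unused outcomes for each level. When $\pi$ asks for level $j$, it is given the next outcome from list $j$. If that list is empty, the source first transmits $\lceil\tau/c_j\rceil$ slots at level $j$ and polls for their outcomes. The outcomes given to $\pi$ have the correct joint law, and the real frame ends no later than the simulation. For each level used, the leftover slots cost less than $\tau$. Each poll follows a batch of cost at least $\tau$.
\end{IEEEproof}

\begin{theorem}\label{thm:poll}
If $J\geq2$ and $s\geq16J^3$, then
\[\frac{J}{600s}\leq G_{\poll}(s,J)\leq\frac{2J}{s}.\]
The upper bound needs only $s\geq2J$. Moreover, $G_{\poll}(s,J)\leq16/\sqrt{s}$ for all $s$ and $J$.
\end{theorem}
\begin{IEEEproof}
For $s\geq2J$, apply Lemma \ref{lem:batch} to an optimal policy, with $H\leq J$ and $\tau=2m[L]/s$. Then $\expect{C}\leq(1+2J/s)m[L]\leq2m[L]$ and $\expect{N}\leq s$.

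For $s\geq8$, apply it to the policy of Lemma \ref{lem:smooth} with $\epsilon=\sqrt{7/s}$ and $\tau=\epsilon^2m[L]$. Here $\expect{H}\leq1+2(1+\epsilon)/\epsilon\leq5/\epsilon$. Hence $\expect{C}\leq(1+6\epsilon)m[L]$ and $\expect{N}\leq7/\epsilon^2=s$, where $6\epsilon\leq16/\sqrt{s}$. For $s\leq7$, a constant level suffices by Lemma \ref{lem:wald}.

Lemma \ref{lem:drift} turns these estimates into the stated upper bounds. The lower bound is proved in Appendix \ref{app:poll}.
\end{IEEEproof}

Taking $J=\lfloor(s/16)^{1/3}\rfloor$ shows that $\sup_JG_{\poll}(s,J)$ is $\Omega(s^{-2/3})$, whereas $\sup_JG_{\rep}(s,J)$ is $\Theta(1/s)$. We have not determined the exact polling exponent for unrestricted $J$, which lies between $1/2$ and $2/3$, nor the order of $G_{\rep}(s,2)$. The constants have not been optimized.

\appendices
\section{Proof of the lower bound in Theorem \ref{thm:poll}}\label{app:poll}
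We build a link on which each level should be used until its first success, and a second success at the same level is wasted. We allow $K=0$ at first and remove this in the last step.

\emph{Step 1: The link.} Put
\begin{gather*}
p=\frac1{2J},\quad q=1-p,\quad\kappa=\frac{J-1}{64(s+1)},\\
\eta=32\kappa^2,\quad h=16\kappa.
\end{gather*}
The hypotheses give $q\geq3/4$, $\kappa J\leq p/512$ and $h\leq1/16$. Let $\Delta=2^{J+1}$. For $1\leq j\leq J$, define
\begin{gather*}
a_j=\Delta-2^j,\quad S_j=a_1+\cdots+a_j=j\Delta-2^{j+1}+2,\\
\delta_j=1-p(j-1)/2,\quad M(j)=\delta_1+\cdots+\delta_j.
\end{gather*}
Set $S_0=0$, and $M(j)=0$ for $j\leq0$. Then $\lceil S_j/\Delta\rceil=j$ and $3/4\leq\delta_j\leq1$. Further, let
\[\gamma_j=q\delta_j+pM(j),\quad h_j=hp^{J-j},\quad P_j=h_j\gamma_j.\]
Since $3/4\leq\gamma_j\leq3/2$ and $h_{j+1}\geq4h_j$, the levels are increasing.

A slot at level $j$ has a \emph{long} outcome $X_j=S_j$ with probability $ph_j$, a \emph{short} outcome $X_j=a_j$ with probability $qh_j$, and outcome 0 otherwise. Since $ph_{j+1}=h_j$, the variable $X_{j+1}$ stochastically dominates $X_j$. Writing all $X_j$ as quantile functions of one uniform variable therefore gives a finite set of gains and a function $K$ nondecreasing in both arguments. The packet length is $L=S_J$.

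\emph{Step 2: Regrets.} For $k\leq L$, let $\Phi(k)=M(\lceil k/\Delta\rceil)$. In this appendix, regret means
\[\tilde r_j(k)=P_j+\expect{\Phi(k-X_j)}-\Phi(k).\]
It is enough to consider schemes of finite expected cost. These have finite expected duration, so as in \eqref{eq:regret}, $\expect{C}$ equals $M(J)$ plus the expected total regret.

Let $\lceil k/\Delta\rceil=i\geq1$. Since $a_j\leq\Delta$ and $S_j\leq j\Delta$,
\begin{align}
\frac{\tilde r_j(k)}{h_j}&\geq\gamma_j+qM(i-1)+pM(i-j)-M(i)\nonumber\\
&=q(\delta_j-\delta_i)+p\big(M(j)+M(i-j)-M(i)\big).\label{eq:coarse}
\end{align}
For $j=i$, the right side is zero. For $j<i$, its first term is at least $qp/2$, and its second is nonnegative because the $\delta_j$ decrease. For $j>i$, it is at least $(j-i)(3p/4-p/2)$. So all regrets are nonnegative, and
\begin{equation}\label{eq:mismatch}
\tilde r_j(S_i)\geq ph_j/4\quad\text{for }j\neq i.
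\end{equation}
For $i\geq2$ we have $S_{i-1}-a_i=(i-2)\Delta+2$. A short outcome of level $i$ at residual $S_{i-1}$ thus leaves $\Phi$ unchanged. This improves the bound \eqref{eq:coarse} at that residual by $q\delta_{i-1}\geq1/2$, and hence
\begin{equation}\label{eq:repeat}
\tilde r_i(S_{i-1})\geq h_i/2.
\end{equation}
Finally, the policy that uses level $i$ at residual $S_i$ has zero regret. Therefore $m[L]=M(J)\leq J$.

\emph{Step 3: Between two polls.} The polls divide the frame into $N+1$ blocks. Given the seed and the history at the start of a block, the source follows a fixed sequence of levels until its next poll or the end of the frame. Call this sequence the \emph{plan}. It may be infinite.

Let $\Psi(S_i)=\kappa(i-1)$ for $1\leq i\leq J$, and let $\Psi=0$ at all other residuals. We claim that for each block, conditioned on its past,
\begin{equation}\label{eq:block}
\expect{\text{regret in the block}}+\eta\geq\expect{\text{decrease of }\Psi}.
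\end{equation}
This is immediate unless the block starts at some $S_i$ with $i\geq2$, so assume that it does.

Give a slot at level $j$ the weight $h_j$. If the plan has total weight at most $1/2$, let $I$ be the whole plan. Otherwise, let $I$ be its shortest initial segment of weight at least $1/4$. In both cases $I$ has weight at most $1/2$, so any given set of its slots has all outcomes zero with probability at least $1/2$. Suppose $I$ has $v$ slots at level $i$. Let $z=vh_i$, let $z'$ be the weight of the other slots of $I$, and let
\[y=\binom v2h_i^2\geq\frac{z^2-hz}{2}.\]
Each slot of $I$ starts at residual $S_i$ with probability at least $1/2$. A slot preceded by $u$ slots at level $i$ starts at $S_{i-1}>0$ with probability at least $uqh_i/2$. By \eqref{eq:mismatch} and \eqref{eq:repeat},
\begin{equation}\label{eq:paid}
\expect{\text{regret in the block}}\geq pz'/8+y/8.
\end{equation}
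There are two cases.
\begin{enumerate}
\item The plan has weight above $1/2$. Then either $z'\geq1/8$, or $z\geq1/8$ and so $y\geq1/256$. Either way, the right side of \eqref{eq:paid} is at least $p/512\geq\kappa J\geq\Psi(S_i)$, and \eqref{eq:block} follows.
\item The plan equals $I$. If all outcomes are zero, $\Psi$ does not change. If the only nonzero outcome is a short one at level $i$, which has probability at most $z$, then $\Psi$ decreases by $\kappa$. The remaining event has probability at most $z'+pz+y$. So the expected decrease is at most
\[\kappa z+\kappa J(z'+pz+y)\leq\frac{3\kappa z}{2}+\frac{pz'}8+\frac y{16}.\]
Now \eqref{eq:block} follows from \eqref{eq:paid}, because
\[\eta+\frac y{16}\geq32\kappa^2+\frac{z^2}{32}-\frac{\kappa z}2\geq\frac{3\kappa z}{2}.\]
\end{enumerate}
Summing \eqref{eq:block} over the blocks gives
\[\expect{C}-M(J)+\eta(\expect{N}+1)\geq\kappa(J-1).\]
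We have $\eta(s+1)=\kappa(J-1)/2$, $(J-1)^2\geq J^2/4$ and $M(J)\leq J$. Hence every polling scheme satisfies
\begin{equation}\label{eq:aux}
\expect{C}+\eta(\expect{N}-s)\geq\left(1+\frac{J}{512(s+1)}\right)M(J).
\end{equation}

\emph{Step 4: Making $K$ positive.} For a large integer $B$, replace $K$ by $\max\{1,BK\}$ and $L$ by $BL$. The new link belongs to the model, and its full feedback cost is at most $M(J)$. With the same gains and levels, the two links agree on whether the frame has ended after each of the first $B-1$ slots.

Take a polling scheme for the new link with expected cost $C'$ and an expected number $N'$ of polls. On the old link, imitate it for $B-1$ slots, and then use $P_J$ without polling. This last stage is needed with probability at most $C'/((B-1)P_1)$. A long outcome ends it, so its expected cost is at most $\gamma_J/p\leq3J$. Applying \eqref{eq:aux} to the imitation gives
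\begin{align*}
C'+\eta(N'-s)\geq{}&\left(1+\frac{J}{512(s+1)}\right)M(J)\\
&-\frac{3JC'}{(B-1)P_1}.
\end{align*}
Since $s\geq128$, we have $512(s+1)<600s$. So we can fix $B$ large enough that
\[C'+\eta(N'-s)\geq\left(1+\frac{J}{600s}\right)M(J)\]
for all schemes with $C'\leq2J+\eta s$. For larger $C'$, this inequality is immediate. Thus \eqref{eq:price} holds on the new link with $g=J/(600s)$, and Lemma \ref{lem:reduce} completes the proof. \hfill$\blacksquare$

\end{document}
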